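\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\mathrm{Pa}}

\title{A Sharp Tie-Breaking Threshold for\\ Time-Critical Adversarial Influence Blocking Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{Time-Critical Adversarial Influence Blocking Maximization} (TC-AIBM) asks for $k$ seeds whose truthful campaign saves the most users from a rumor before a deadline $\tau$. Its known constant-factor guarantees rest on submodularity, which depends on what users do when both campaigns arrive together. Submodularity already fails if such a tie goes to the truth with a fixed probability $q\in(0,1)$. We determine exactly which values of $q$ allow a constant-factor approximation: under standard complexity assumptions, they are $q=0$ and $q\ge 1/2$. For $q>1/2$, Greedy achieves a ratio of at least $(2q-1)(1-1/e)-\varepsilon$ on every network and for every deadline. This holds even if each user follows a different monotone rule that gives the truth probability at least $q$. For $q=1/2$, a parity version of reverse influence sampling achieves $(1-1/e)/2-\varepsilon$. For $0<q<1/2$, the ratio $n^{-1/2+\varepsilon}$ is NP-hard to achieve, and the best ratio for a fixed deadline is $2^{-\Theta(\tau)}$.
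\end{abstract}

\section{Introduction}

In \textit{Adversarial Influence Blocking Maximization} (AIBM), a defender answers a rumor by starting a competing cascade \cite{budak}. Shi et al.\ \cite{shi} add a deadline. They prove that the resulting objective is submodular under three tie-breaking rules: the truth always wins, the rumor always wins, or a fixed priority order decides. Reverse sampling algorithms for AIBM \cite{simpson,tongdu} likewise let one campaign win every tie.

A user who hears two conflicting stories need not behave so predictably. The simplest alternative is the fixed-probability rule of the competitive independent cascade model \cite{book}, in which the truth wins each tie with probability $q$. We call it the \textit{$q$-coin}. If zero, one, two or all three of a user's three senders are truthful, the user adopts the truth with probability $0,q,q,1$. This is not submodular for any $q\in(0,1)$.

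Earlier work gives little reason to expect a guarantee here. Tong et al.\ study user-dependent priorities \cite{tongwudu} and general activation functions \cite{tongwang}. They prove hardness for these general models and give data-dependent ratios by the sandwich method \cite{lu}. For the $q$-coin, comparison with positive dominance guarantees only $q^\tau(1-1/e)$, because a factor $q$ can be lost in every round. For a single cascade, submodularity passes from local rules to the global objective \cite{mossel}, but even almost submodular rules can make the problem inapproximable \cite{li,schoenebeck}.

We show that the losses from successive rounds do not accumulate once the coin is fair or favors the truth. Any bias toward the rumor, short of $q=0$, makes them accumulate for every efficient algorithm. Table~\ref{tab} lists the resulting bounds.

\begin{table}[h]
\centering
\begin{tabular}{lll}
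\toprule
Coin & Achievable ratio (up to $1-\varepsilon$) & NP-hard ratio\\
\midrule
$q\in\{0,1\}$ (known) & $1-1/e$ & $1-1/e+\varepsilon$\\
$0<q<1/2$ & $q^\tau(1-1/e)$ & $2^{-\kappa\tau}$ and $n^{-1/2+\varepsilon}$\\
$q=1/2$ & $(1-1/e)/2$ & $1/2+\varepsilon$\\
$1/2<q<1$ & $(2q-1)(1-e^{-1/(2q-1)})$ & $q+\varepsilon$\\
\bottomrule
\end{tabular}
\caption{TC-AIBM with the $q$-coin on $n$ nodes. Here $\kappa>0$ depends on $q$.}
\label{tab}
\end{table}

The paper makes three contributions.

$\bullet$ We prove a substitute for submodularity whose constant is independent of the network and the deadline (Theorem~\ref{thm:main}). It covers all monotone rules that give the truth probability at least $q>1/2$. The truth may also be more contagious than the rumor.

$\bullet$ We show that the fair-coin objective is within a factor two of a coverage function that can be sampled (Theorem~\ref{thm:fair}). Both results give polynomial-time algorithms (Theorem~\ref{thm:alg}).

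$\bullet$ We prove that the threshold $1/2$ is sharp (Theorem~\ref{thm:hard}). The same hardness holds for majority tie-breaking, and for every rule if the truth may be slightly less contagious than the rumor.

Our parity sets adapt the annihilating dual of the threshold voter model \cite{cox,griffeath} to reverse influence sampling \cite{borgs}. That duality is exact only for the fair coin. We reach other rules by combining a last-exit decomposition with an interpolation in the style of Russo's formula. The reductions follow the pattern of Set Cover followed by an AND gadget \cite{kempe,li,schoenebeck}.

\section{Preliminaries}

\subsection{Diffusion Model}

\begin{definition}[Competitive cascade with a deadline]
Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ edges and probabilities $p^+,p^-:E\to[0,1]$. At time $0$, the nodes of $S$ are negative and those of $A\subseteq V\setminus S$ are positive. At time $t=1,\dots,\tau$, each node activated at time $t-1$ tries each edge to an inactive node. It succeeds independently with probability $p^+(e)$ or $p^-(e)$, according to its sign.

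Suppose that an inactive node $v$ is reached by positive senders $P$ and negative senders $Q$, not both empty. It then becomes positive with probability $g_v(P,Q)$, and negative otherwise. We require $g_v(P,\varnothing)=1$ and $g_v(\varnothing,Q)=0$. Signs never change.
\end{definition}

The model of \cite{shi} has $p^+=p^-$. Taking $\tau=n$ removes the deadline. We assume that the functions $g_v$ can be evaluated in polynomial time.

\begin{definition}[Tie-breaking rules]
A rule $(g_v)$ is \emph{monotone} if $g_v(P,Q)\le g_v(P',Q')$ whenever $P\subseteq P'$ and $Q\supseteq Q'$. It has \emph{floor $q$} if $g_v(P,Q)\ge q$ whenever $P\ne\varnothing$. The \emph{$q$-coin} has $g_v(P,Q)=q$ whenever both sets are nonempty.
\end{definition}

\subsection{Time-Critical AIBM}

\begin{definition}[TC-AIBM \cite{shi}]
Let $\sigma(A)$ be the expected number of negative nodes at time $\tau$ without positive seeds, minus the same expectation with positive seeds $A$. Given $1\le k\le|V\setminus S|$, maximize $\sigma(A)$ subject to $|A|\le k$.
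\end{definition}

We write $\OPT$ for the maximum and $B+a$ for $B\cup\{a\}$. An algorithm has ratio $\alpha$ if it finds $A$ with $\sigma(A)\ge\alpha\,\OPT$.

\section{Theoretical Analysis}

\subsection{Circuits and Parity Sets}

\begin{definition}[Circuit]
A \emph{circuit} of depth $\tau\ge1$ has nodes in layers $0,\dots,\tau$. Layer $0$ consists of \emph{sources}, all other nodes are \emph{gates}, and the last layer is a single \emph{output} $w$. Each gate $v$ has a nonempty input set $I_v$ in the preceding layer and a monotone function $f_v:2^{I_v}\to[0,1]$ with $f_v(\varnothing)=0$. The circuit has \emph{floor $q$} if every $f_v$ is at least $q$ on nonempty sets.

Given a set $A$ of sources, start with $X=A$ and process the gates layer by layer in a fixed order. Gate $v$ joins $X$, or \emph{turns on}, with probability $f_v(X\cap I_v)$. It is \emph{touched} if $X\cap I_v\neq\varnothing$. Put $F(A)=\Pr[w\in X]$.
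\end{definition}

\begin{lemma}\label{lem:circuit}
Suppose that $p^+\ge p^-$ and that the rule is monotone with floor $q$. Then $\sigma$ is a nonnegative combination of functions $F$ of circuits with source set $V\setminus S$, depth $\tau$ and floor $q$.
\end{lemma}

Appendix~\ref{app:circuit} contains the proof. We repeatedly use the following comparison. It follows by deciding each gate with the same uniform variable in both processes, and it needs only the monotonicity of the $f_v$.

\begin{fact}\label{fact}
Let $Y\subseteq X$ on an initial segment of the nodes. Suppose that, given its entire past, $Y$ gains each later gate $v$ with probability at most $f_v(Y\cap I_v)$. Then the two processes can be coupled so that $Y\subseteq X$.
\end{fact}

In particular, $F$ is monotone. The \emph{fair function} $f^\circ_v$ equals $0$ on $\varnothing$, $1$ on $I_v$, and $1/2$ on every other set.

\begin{definition}[Parity set]
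Each gate $v$ independently chooses a uniform subset $\Pi_v\subseteq I_v$ of odd size. The \emph{parity set} $R$ is built backward. It contains $w$, and it contains another node $u$ exactly when $u\in\Pi_v$ for an odd number of gates $v\in R$.
\end{definition}

\begin{lemma}\label{lem:parity}
\begin{enumerate}
\item[(a)] For $J\subseteq I_v$, we have $\Pr[\,|\Pi_v\cap J|\text{ is odd}\,]=f^\circ_v(J)$.
\item[(b)] Assign any bits $y_u\in\mathbb F_2$ to the nodes. Define \emph{defects} by $\delta_u=y_u$ at sources and $\delta_v=y_v+\sum_{u\in\Pi_v}y_u$ at gates. Then $y_w=\sum_{u\in R}\delta_u$.
\item[(c)] $R$ contains a source, and each node of $R\setminus\{w\}$ is an input of a gate in $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The cases $J=\varnothing$ and $J=I_v$ are immediate. Otherwise, toggle one fixed element of $J$ and one fixed element outside $J$. This permutes the odd subsets and changes the parity of their intersection with $J$.

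(b) The coefficient of $y_u$ in the sum is $\mathbf 1[u\in R]+|\{v\in R:u\in\Pi_v\}|$. This is odd only for $u=w$.

(c) Apply (b) to $y\equiv1$, for which every gate has defect zero. The second claim follows from the definition of $R$.
\end{proof}

The next lemma bounds a marginal gain from below by the probability that an independent parity set avoids the current cascade.

\begin{lemma}\label{lem:marginal}
Fix the states of an initial segment of the nodes that includes all sources, and let $u$ be an off node in it. Assume that $u$ is the last node of the segment, or that the segment consists of the sources. Assume also that $f_v\ge f_v^\circ$ for all later gates.

Continue the process $X$, and let $T$ be the set of later gates that it touches. Let $R$ be independent of $X$. Then turning $u$ on increases the probability that $w$ is on by at least
\[
\Pr[u\in R,\ R\cap T=\varnothing].
\]
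\end{lemma}

\begin{proof}
On the segment, put $z_u=1$ and set all other bits to zero. At each later gate, put $z_v=0$ if $v\in T$, and $z_v=\sum_{x\in\Pi_v}z_x$ in $\mathbb F_2$ otherwise. Let $Z=\{v:z_v=1\}$. Untouched gates are off in $X$, so $X\cap Z=\varnothing$.

Given the past, a later gate $v$ joins $X\cup Z$ with probability $f_v(X\cap I_v)$ if it is touched. If it is untouched, the probability is $f_v^\circ(Z\cap I_v)$. Both are at most $f_v((X\cup Z)\cap I_v)$. By Fact~\ref{fact}, the process with $u$ turned on dominates $X\cup Z$. The increase is therefore at least $\Pr[z_w=1]$.

The bits $z$ have defect one at $u$ and defect zero outside $T\cup\{u\}$. By Lemma~\ref{lem:parity}(b), $z_w=1$ whenever $u\in R$ and $R\cap T=\varnothing$.
\end{proof}

\subsection{Rules That Favor the Truth}

\begin{theorem}\label{thm:main}
Let $q\ge1/2$ and $c=\min\{1/(2q-1),\,2\tau\}$, where $1/0=\infty$. In every circuit of depth $\tau$ and floor $q$, all source sets $B$ and $O$ satisfy
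\begin{equation}\label{eq:main}
F(O)\le c\,F(B)+\sum_{a\in O\setminus B}\bigl(F(B+a)-F(B)\bigr).
\end{equation}
The same inequality holds for $\sigma$ whenever $p^+\ge p^-$ and the rule is monotone with floor $q$.
\end{theorem}

For $q=1$, we recover the usual inequality for monotone submodular functions.

\begin{proof}
The claim for $\sigma$ follows from Lemma~\ref{lem:circuit}, because \eqref{eq:main} is linear in $F$. By monotonicity, we may assume that $B\subseteq O$.

\textit{1) Conditioning on the cascade of $O$.} Give the gates independent uniform thresholds $\theta_v\in(0,1]$, and turn $v$ on when $\theta_v\le f_v(X\cap I_v)$. Condition on the set $Y$ turned on by $O$. This restricts each threshold separately to an interval, so the thresholds remain independent.

The cascade of any subset of $O$ stays inside $Y$. There it follows the circuit with inputs $I_v\cap Y$ and functions $f_v(\cdot)/f_v(I_v\cap Y)$, which still has floor $q$. If $w\notin Y$, all terms of \eqref{eq:main} vanish. By averaging over $Y$, it suffices to treat circuits in which $O$ is the set of all sources and
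\[
f_v(I_v)=1\quad\text{for every gate }v.
\]
In such a circuit, $F(O)=1$ and $f_v\ge f_v^\circ$.

\textit{2) Summing the marginal gains.} Let $X$ be the cascade of $B$, let $T$ be its set of touched gates, and let $R$ be independent of $X$. Suppose that $R\cap T=\varnothing$. By Lemma~\ref{lem:parity}(c), $R$ contains a source, and this source is an input of an untouched gate. It thus lies outside $B$. Lemma~\ref{lem:marginal} gives
\[
\sum_{a\in O\setminus B}\bigl(F(B+a)-F(B)\bigr)\ge 1-\Pr[R\cap T\ne\varnothing].
\]
It remains to prove that $\Pr[R\cap T\ne\varnothing]\le c\,F(B)$.

\textit{3) Interpolating to the fair circuit.} Assume that $q>1/2$, and list the gates as $v_1,\dots,v_N=w$. Let $H_i$ be the probability that $B$ turns $w$ on when the first $i$ gates use their own functions and the remaining gates use the fair functions. Then $H_0\ge0$ and $H_N=F(B)$.

Given the states of $X$ before $v_i$, let $\Delta_i\ge0$ be the increase in the output probability caused by setting $v_i$ on rather than off, when all later gates are fair. Let $M_i$ be the event that some, but not all, inputs of $v_i$ are on. We have
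\[
H_i-H_{i-1}=\E\bigl[(f_{v_i}-f^\circ_{v_i})(X\cap I_{v_i})\,\Delta_i\bigr]
\ge (q-\tfrac12)\,\E[\mathbf 1_{M_i}\Delta_i].
\]
Summing over $i$ yields
\begin{equation}\label{eq:sum}
\sum_i\E[\mathbf 1_{M_i}\Delta_i]\le\frac{F(B)}{q-1/2}.
\end{equation}

\textit{4) Charging the last contact.} Suppose that $R\cap T\neq\varnothing$, and consider its last gate. If this gate is on, it must be $w$. Otherwise it would be an input of a later gate in $R$, which would also be touched. This case has probability at most $F(B)$.

Let $E_i$ be the event that the last gate is $v_i$ and is off. A touched gate that is off cannot have all its inputs on, so $E_i\subseteq M_i$. Condition on states before $v_i$ for which $M_i$ holds. Gate $v_i$ stays off with probability at most $1-q$.

Given that it stays off, couple the continuation of $X$ above a continuation that uses only fair gates, independently of $R$. The set $T^\circ$ of later gates touched by the fair continuation lies inside $T$. Hence $E_i$ requires $v_i\in R$ and $R\cap T^\circ=\varnothing$. By Lemma~\ref{lem:marginal}, applied to the fair continuation, this has conditional probability at most $\Delta_i$. Thus
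\[
\Pr[E_i]\le(1-q)\,\E[\mathbf 1_{M_i}\Delta_i].
\]
Together with \eqref{eq:sum}, this gives
\[
\Pr[R\cap T\neq\varnothing]\le F(B)+\frac{1-q}{q-1/2}F(B)=\frac{F(B)}{2q-1}.
\]

\textit{5) The bound $2\tau$.} Now let $q\ge1/2$. Condition on $X$ before layer $t$, which determines the set $T_t$ of touched gates in that layer. Assign independent fair bits to $T_t$, and zero to every other node in layers $0,\dots,t$. At later gates use $y_v=\sum_{u\in\Pi_v}y_u$.

The cascade $X$ dominates these bits on layer $t$, and hence on all later layers by Fact~\ref{fact}. The only possible defects are the fair bits on $T_t$. By Lemma~\ref{lem:parity}(b), $y_w$ is a fair bit whenever $R$ meets $T_t$. Therefore $F(B)\ge\frac12\Pr[R\cap T_t\ne\varnothing]$. A union bound over $t$ completes the proof.
\end{proof}

\subsection{The Fair Coin}\label{sec:fair}

At $q=1/2$, the constant in Theorem~\ref{thm:main} depends on the deadline. For the fair coin we remove this dependence by optimizing a different function.

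Let $p^+=p^-$. Each edge is tried at most once, so we may fix one live-edge graph $L$ for both campaigns. Write $d_L$ for distance in $L$ and $d(v)=d_L(S,v)$. Node $v$ is activated at time $\min\{d(v),d_L(A,v)\}$, if this is at most $\tau$. It is positive if this time is less than $d(v)$. As in \cite{shi}, call $w$ \emph{pre-infected} if $1\le d(w)\le\tau$. Then $\sigma(A)$ is the expected number of pre-infected nodes that become positive.

For a pre-infected node $v$, let $\Pa(v)$ be the set of its live in-neighbors $u$ with $d(u)=d(v)-1$. Let $D(v)$ consist of the nodes $a\notin S$ such that
\[
d_L(a,v)<d(v),\quad\text{or}\quad d_L(a,u)<d(v)\text{ for a live in-neighbor }u\notin\Pa(v)\text{ of }v.
\]
For a pre-infected target $w$, arrange $w$ and the nodes with $d(v)<d(w)$ in layers according to $d$, with $I_v=\Pa(v)$. Draw a parity set $R$ on these layers. The \emph{parity reverse reachable set} of $w$ is
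\[
\mathcal R(w)=\bigcup_{v\in R\setminus S}D(v).
\]
If $w$ is not pre-infected, put $\mathcal R(w)=\varnothing$.

\begin{theorem}\label{thm:fair}
Let $p^+=p^-$, and let ties be broken by the fair coin. The coverage function $\Lambda(A)=\sum_w\Pr[A\cap\mathcal R(w)\neq\varnothing]$ satisfies
\[
\tfrac12\Lambda(A)\le\sigma(A)\le\Lambda(A)\qquad\text{for every }A\subseteq V\setminus S.
\]
\end{theorem}

\begin{proof}
Fix $L$, $A$ and a pre-infected $w$. Call $v$ \emph{exposed} if $A\cap D(v)\ne\varnothing$. An unexposed node is activated at time $d(v)$, and its senders are exactly $\Pa(v)$. Its sign therefore follows $f_v^\circ$. An exposed node is either activated before time $d(v)$, or has a positive sender outside $\Pa(v)$. Its probability of being positive is thus at least $1/2$, and is monotone in the signs of $\Pa(v)$.

Let $y_v$ indicate that $v$ is positive. By Lemma~\ref{lem:parity}(a), we may generate these bits by $y_v=\sum_{u\in\Pi_v}y_u$ at unexposed gates, using separate coins at exposed gates. Since $y=0$ on $S$, defects occur only at exposed gates. Hence $y_w=1$ implies that $R$ contains an exposed gate, which means that $A\cap\mathcal R(w)\ne\varnothing$.

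For the lower bound, replace the bits at exposed gates by independent fair bits. By Fact~\ref{fact}, this can only decrease $\Pr[y_w=1]$. Given all the sets $\Pi_v$, the defects at exposed gates are now independent and fair. So $y_w$ is fair whenever $R$ contains an exposed gate. Sum both bounds over $w$ and average over $L$.
\end{proof}

\section{Methodology}

\subsection{Seed Selection}

\textit{Greedy} starts with $B=\varnothing$. In each of $k$ rounds, it estimates $\sigma(B+a)$ for every $a\notin S\cup B$ by fresh simulations and adds a maximizer.

\textit{Parity Influence Sampling} (PIS) has three steps.
\begin{enumerate}
\item Draw $L$ conditioned on some edge from $S$ to $V\setminus S$ being live, and draw a uniform $w\in V$.
\item Compute $\mathcal R(w)$.
\item Repeat steps 1 and 2 independently, then choose $k$ seeds by greedy maximum coverage of the sampled sets.
\end{enumerate}

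\subsection{Sampling Numbers and Guarantees}

\begin{theorem}\label{thm:alg}
Let $\varepsilon,\delta\in(0,1)$. With a number of samples polynomial in $n$, $m$, $1/\varepsilon$ and $\log(1/\delta)$, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $p^+\ge p^-$ and the rule is monotone with floor $q\ge1/2$, Greedy has ratio $(1-\varepsilon)(1-e^{-c})/c$, where $c=\min\{1/(2q-1),2\tau\}$.
\item[(b)] If $p^+=p^-$ and the rule is the fair coin, PIS has ratio $(1-1/e-\varepsilon)/2$.
\item[(c)] If $p^+\ge p^-$ and the rule is monotone with floor $q>0$, the set chosen by Greedy for the $1$-coin has ratio $(1-\varepsilon)q^\tau(1-1/e)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:alg}. The sample sizes do not depend on how small the edge probabilities are. Part (c) is the sandwich bound, which we include to match the next theorem.

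\section{Hardness}

We now consider rules $g(a,b)$ that are the same at every node and depend only on $a=|P|$ and $b=|Q|$.

\begin{definition}[Synergy]
Such a rule is \emph{synergistic} if $\gamma:=g(a',b')>0$ for some $a',b'\ge1$, and there are $a,b\ge1$ and $j\ge0$ with
\[
g(a+b,j)=1,\qquad \beta:=g(a,b+j)+g(b,a+j)<1.
\]
\end{definition}

The $q$-coin with $0<q<1/2$ is synergistic, with $(a,b,j)=(1,1,0)$. So is the proportional rule $\lambda a/(\lambda a+b)$ for any $0<\lambda<1$. Majority is synergistic with $(a,b,j)=(1,1,1)$.

\begin{theorem}\label{thm:hard}
Fix $\varepsilon>0$. The following ratios are NP-hard to achieve, even with $|S|=1$.
\begin{enumerate}
\item[(a)] $n^{-1/2+\varepsilon}$, for every fixed synergistic rule. This holds with no deadline, and with $\tau=O(\log n\log\log n)$.
\item[(b)] $2^{-\kappa\tau}$, for every fixed synergistic rule and every fixed $\tau\ge\tau_0$. The constants $\kappa>0$ and $\tau_0$ depend only on the rule.
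\item[(c)] $q+\varepsilon$, for the $q$-coin with $0<q<1$.
\item[(d)] $n^{-1/2+\varepsilon}$, for every rule and every fixed rational $\lambda\in(0,1)$, on networks with $\lambda p^-\le p^+\le p^-$.
\end{enumerate}
Parts (a)--(c) hold with $p^+=p^-\equiv1$.
\end{theorem}

Appendix~\ref{app:hard} gives the reductions. Theorems~\ref{thm:alg} and \ref{thm:hard} establish the claimed threshold. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the model of \cite{shi} with the $q$-coin has a randomized polynomial-time constant-factor approximation exactly when $q=0$ or $q\ge1/2$.

For the $q$-coin, the exponent $1/2$ in (a) is optimal on networks with $p^\pm\equiv1$. To see this, let $K(A)$ count the exposed pre-infected nodes of Section~\ref{sec:fair}. This is a coverage function, and $\sigma(A)\ge qK(A)$. Let $\Delta$ be the largest number of pre-infected descendants that a pre-infected node has along the parent relation $\Pa$, counting itself. Seeding that node saves all of them.

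Every saved node descends from an exposed node, so $\OPT\le K(O)\Delta$ for an optimal $O$. The better of this single seed and greedy maximization of $K$ therefore saves at least
\[
\sqrt{q(1-1/e)K(O)\Delta}\ \ge\ \sqrt{q(1-1/e)/n}\cdot\OPT,
\]
where we used $\OPT\le n$.

\section{Conclusion}

Influence blocking has constant-factor guarantees for a large class of tie-breaking rules that are not submodular. For the $q$-coin with $0<q<1$, the boundary is the fair coin. At or above it, the guarantee is independent of the deadline. Below it, the best guarantee decays exponentially with the deadline.

We have not determined the optimal constants, and our bound for $q>1/2$ tends to zero as $q$ approaches $1/2$. For general rules with floor exactly $1/2$, and for the fair coin with a more contagious truth, we prove only a ratio of $\Omega(1/\tau)$. Proving \eqref{eq:main} with $c=2$ for every $q\ge1/2$ would give a uniform constant in all these cases. We leave this open.

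\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:circuit}}\label{app:circuit}

Use one uniform variable per edge to draw live-edge graphs $L^-\subseteq L^+$ with probabilities $p^-$ and $p^+$. Each edge is tried by at most one campaign, so this coupling preserves the law of the diffusion. Fix the two graphs, put $d(v)=d_{L^-}(S,v)$, and define $\Pa(v)$ in $L^-$ as in Section~\ref{sec:fair}.

An edge of $L^-$ transmits either campaign. By induction, every $v$ with $d(v)\le\tau$ is active by time $d(v)$. The rumor cannot arrive sooner, so $v$ can become negative only at time $d(v)$. It follows that
\begin{equation}\label{eq:saved}
\sigma(A)=\E\sum_{w:\,1\le d(w)\le\tau}\Pr[w\text{ is positive at time }\tau\mid L^-,L^+].
\end{equation}

Create a node $(v,t)$ for each $v\notin S$ and $0\le t\le\tau$. It is on when $v$ is positive at time $t$. For $t>d(v)$, it copies its only input $(v,t-1)$. For $1\le t\le d(v)$, its inputs are $(v,t-1)$ and all $(u,t-1)$ with $u\notin S$ and $(u,v)\in L^+$.

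If $t<d(v)$, the gate is the OR of its inputs. If $t=d(v)$, the gate is on whenever $(v,t-1)$ is on. Otherwise it is on with probability
\[
g_v(P,\ \Pa(v)\setminus P),
\]
where $P$ is the set of in-neighbors whose input is on. Indeed, $v$ is then inactive at time $t-1$, so all nodes of $P$ were activated at that time. The negative senders are exactly the nodes of $\Pa(v)$ that are not positive.

These functions are monotone, vanish on the empty set, and are at least $q$ elsewhere. For each term of \eqref{eq:saved}, keep only $(w,\tau)$ in the last layer. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Let $\mathcal E$ be the event that $L^-$ has an edge from $S$ to $V\setminus S$, and let $\pi=\Pr[\mathcal E]$. Outside $\mathcal E$ there is nobody to save, so assume that $\pi>0$. Seeding the head of the likeliest such edge saves it whenever that edge is live. Hence $\pi\le m\,\OPT$. We can compute $\pi$, and we can sample conditionally on $\mathcal E$ by first choosing the earliest live edge in a fixed order.

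For any $A$, both $\sigma(A)/\pi$ and $\Lambda(A)/\pi$ are means of variables in $[0,n]$ that can be sampled in polynomial time. By Hoeffding's inequality, an estimate of $\sigma(A)$ or $\Lambda(A)$ from $\phi$ samples has error above $\eta\,\OPT$ with probability at most
\begin{equation}\label{eq:hoeffding}
2\exp\bigl(-2\phi\eta^2/(nm)^2\bigr).
\end{equation}

(a) Take $\eta=\varepsilon/(2k)$ and a union bound over at most $kn$ estimates. Let $s_i$ be the true value after $i$ rounds. Theorem~\ref{thm:main}, with $O$ optimal, gives
\[
s_{i+1}-s_i\ge\frac{(1-\varepsilon)\OPT-c\,s_i}{k}.
\]
If $c\le k$, iteration gives $(1-\varepsilon)\OPT-c\,s_k\le(1-c/k)^k(1-\varepsilon)\OPT$, which proves the claim. If $c>k$, then $s_k\ge s_1\ge(1-\varepsilon)\OPT/c$.

(b) Take $\eta=\varepsilon/2$ in \eqref{eq:hoeffding} and a union bound over at most $(n+1)^k$ seed sets. Greedy coverage has ratio $1-1/e$ on the sample \cite{nemhauser}. Its output $A$ therefore satisfies $\Lambda(A)\ge(1-1/e)\Lambda(O)-\varepsilon\,\OPT$. Now apply Theorem~\ref{thm:fair}.

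(c) Under the $1$-coin, every gate in Appendix~\ref{app:circuit} is an OR. The output is then on exactly when a circuit path joins it to $A$. Under a rule with floor $q$, such a path is still necessary, and all its gates turn on with probability at least $q^\tau$. Thus $q^\tau\sigma_1\le\sigma\le\sigma_1$, where $\sigma_1$ is the objective for the $1$-coin. Apply (a) to $\sigma_1$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We use the following consequence of Feige's reduction for maximum coverage \cite{feige}. Given a set system on a universe $U$ and an integer $k$, it is NP-hard to distinguish two cases:
\begin{itemize}
\item YES: some $k$ sets cover $U$;
\item NO: every $k$ sets cover at most $2|U|/3$ elements.
\end{itemize}
Let $\ell$ be the size of this instance. Constants below may depend on the rule and on $\varepsilon$.

\paragraph{From gadgets to a gap.}
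The network has a negative seed $s$, one \emph{set node} for each set, and disjoint \emph{gadgets}. Edges enter a gadget only from $s$ and the set nodes, which themselves have no incoming edges. Each gadget has an output that turns negative when there are no positive seeds. We say that the gadget \emph{accepts} if its output does not turn negative.

Suppose that we have a list of gadgets with at most $M$ nodes each. Assume that in the YES case, seeding a cover makes each gadget accept with probability at least $y$. Assume that in the NO case, seeding any $k$ or fewer set nodes gives average acceptance probability at most $z$.

For an integer $h\ge1$, repeat the list $k2^h$ times, obtaining $N\ge k2^h$ gadgets. Attach $W=M2^h$ leaves to each output by edges of probability one, and let $\tau$ be at least the depth of the network. In the NO case, at most $k$ gadgets contain a seed, counting their leaves, and these seeds affect no other gadget. So at most $NM+kW+zNW$ nodes are saved in expectation. Thus
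\begin{equation}\label{eq:gap}
\text{YES: }\ \OPT\ge yNW,\qquad \text{NO: }\ \OPT\le(z+2^{1-h})NW.
\end{equation}
It remains to analyze gadgets that contain no seed.

For (a)--(c), all edges have probability one and join consecutive layers, with $s$ and the set nodes in layer $0$. A \emph{wire} is a node reachable from $s$, so its activation time is its layer number. Nodes with a single incoming edge copy or delay a signal. Private paths from $s$ supply negative wires in any layer.

\paragraph{Testers.}
For $e\in U$, create a path whose first node has edges from the set nodes containing $e$. This path is positive if $e$ is covered and inactive otherwise. Start with a negative wire. In each step, feed a new wire with $b'$ copies of the current wire and $a'$ copies of the path node in the same layer.

A positive wire stays positive. A negative wire turns positive with probability $\gamma$ if $e$ is covered, and stays negative otherwise. After $t$ steps, the resulting \emph{tester} is certainly negative if $e$ is uncovered. It is positive with probability $1-(1-\gamma)^t$ if $e$ is covered.

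\begin{lemma}\label{lem:and}
Under a synergistic rule, any $r$ wires in one layer and any $\eta\in(0,1/2]$ admit an \emph{AND block} of depth $O(\log(r/\eta))$ and size $(r/\eta)^{O(1)}$. Its output is certainly positive if all $r$ wires are positive. Otherwise it is positive with probability at most $\eta$, and it is certainly negative if all $r$ wires are negative.
\end{lemma}

\begin{proof}
A \emph{mixer} of two wires receives $a$ copies of the first, $b$ copies of the second, and $j$ negative wires. It preserves their sign when they agree. In the two cases where they disagree, its probabilities of being positive sum to $\beta$.

Build a binary tree of mixers of height $t=\lceil\log_2r\rceil$ whose leaves include all $r$ wires. Fix their signs, with at least one negative. Following the path from a negative leaf shows that the root is negative with probability at least $(1-\beta)^t$.

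Place independent copies of this tree at the leaves of a second binary tree of mixers. Each level maps the probability $x$ of being positive to $\varphi(x)=x^2+\beta x(1-x)$. For $x<1$,
\[
\frac{\varphi(x)}{1-\varphi(x)}=\frac{x}{1-x}\cdot\frac{\beta+(1-\beta)x}{1+(1-\beta)x}\le\frac1{2-\beta}\cdot\frac{x}{1-x}.
\]
The initial odds are at most $(1-\beta)^{-t}$, so $O(t+\log(1/\eta))$ levels suffice.
\end{proof}

\paragraph{Part (a).}
The list has one gadget. It begins with a tester for every element, each with $O(\log\ell)$ steps, so that a cover makes all testers positive with probability at least $1/2$. Then come $h$ rounds. Each round has $h$ independent AND blocks with $\eta=1/(2h)$, and each block reads all output wires of the preceding round. The first round reads the testers. The output is one wire of the last round. This gives $y=1/2$.

In the NO case, some tester is negative. Whenever the inputs of a round are not all positive, its outputs are all positive with probability at most $(2h)^{-h}\le2^{-h}/h$. They are all negative with probability at least $1/2$, and this state persists. Hence an all-positive round occurs with probability at most $2^{-h}$. The probability that every round has mixed signs is also at most $2^{-h}$. So we may take $z=2^{1-h}$, and the gap in \eqref{eq:gap} is $2^h/8$.

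The gadget has $(\ell h)^{O(1)}$ nodes, so $4^h\le n\le4^h(\ell h)^{O(1)}$. Take $h=\lceil C\varepsilon^{-1}\log_2\ell\rceil$ with $C$ sufficiently large. The reduction is polynomial, and the gap exceeds $n^{1/2-\varepsilon}$ for large $\ell$. The depth is $O(\log\ell+h\log h)=O(\log n\log\log n)$.

\paragraph{Part (b).}
The list has one gadget for each tuple in $U^{2h}$. That gadget has a tester with $O(\log(2h))$ steps for each entry, followed by an AND block with $\eta=2^{-h}$. Again we can take $y=1/2$. In the NO case, at most a fraction $(2/3)^{2h}\le2^{-h}$ of the tuples is fully covered, so $z=2^{1-h}$.

The gap is $2^h/8$, and the depth is at most $Ch$ for a constant $C$. Take $h=\lfloor\tau/C\rfloor$ and $\kappa=1/(2C)$. The gap exceeds $2^{\kappa\tau}$ for large $\tau$, and the reduction is polynomial for each fixed $\tau$.

\paragraph{Part (c).}
Testers need only $\gamma=q>0$. Feed testers for all elements directly into the output. With $O(\log(\ell/\eta))$ steps per tester, we obtain $y=1-\eta$. In the NO case, the output has a negative sender, so $z=q$. Choose constants $\eta$ small and $h$ large in \eqref{eq:gap}.

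\paragraph{Part (d).}
For each $e\in U$, create a node $x_e$. It has incoming edges from the set nodes containing $e$, and a private path of length two from $s$. These edges have $p^+=p^-=1$. Join each $x_e$ to a common output by a private path of $t$ edges with $p^-=1$ and $p^+=\lambda$.

A cover makes every $x_e$ positive at time $1$, so the rumor cannot reach the output and $y=1$. If an element is uncovered, the output turns negative unless the truth crosses one of the long paths. Thus we may take $z=|U|\lambda^t\le2^{-h}$, with $t=O(h+\log\ell)$ for fixed $\lambda$. The choice of $h$ from part (a) gives the claimed gap. \qed

\end{document}
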